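\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lgc}{\mathsf{LGC}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\QED}{\hfill\ensuremath{\square}}

\title{Tallness is the Exact Symmetry Threshold for\\
Local Glivenko-Cantelli among Borel Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical mean learns an infinite product of Bernoulli distributions in the supremum norm exactly on the Local Glivenko-Cantelli class. Cohen, Kontorovich and Weiss showed that no other estimator learns more, provided that the means approach $\{0,1\}$ and the family is invariant under all coordinate reflections. How much of this symmetry is needed? For Borel estimators, we prove that their theorem holds with a Borel group of reflections if and only if the group is \emph{tall}: every infinite set of coordinates has an infinite subset whose reflection is in the group. Thus arbitrarily sparse reflections suffice, whereas no closed group of infinite index does. The underlying lower bound assumes neither decay nor symmetry. For every closed group we also find the condition that replaces the Local Glivenko-Cantelli one, when the means lie within $1/4$ of $\{0,1\}$ and approach it at least polylogarithmically fast. An orbit is then learnable if and only if the group, read as an infinite linear code, corrects a suitable rate of random erasures.
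\end{abstract}

\section{Introduction}

\citet{CK} asked when the means of infinitely many independent bits can be estimated simultaneously by averaging. A sequence $p\in[0,1]^\N$ defines the measure $\mu(p)=\bigotimes_j\operatorname{Bernoulli}(p_j)$ on $\{0,1\}^\N$. The Empirical Mean Estimator (EME) $\hat p$ is the average of $n$ independent draws from $\mu(p)$. Writing $\dot p_j=\min\{p_j,1-p_j\}$, the answer is that $\E\nrm{\hat p-p}\to0$ exactly on the \emph{Local Glivenko-Cantelli} class
\begin{equation}\label{eq:lgc}
\lgc:=\Big\{p\in[0,1]^\N:\ \sum_j\dot p_j^{\,n}<\infty\ \text{ for some }n\in\N\Big\}.
\end{equation}
When $a=\dot p$ is non-increasing, this is usually expressed through the functionals
\begin{equation}\label{eq:TS}
T(a):=\sup_j\frac{\log(j+1)}{\log(1/a_j)},
\qquad
S(a):=\sup_j a_j\log(j+1).
\end{equation}
Membership in $\lgc$ means $T(a)<\infty$, and the risk of the EME is then asymptotically of order $\sqrt{S(a)/n}$.

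\citet{CKW} turned to general estimators. Call a family $\calP\subset[0,1]^\N$ \emph{learnable} if a single estimator $\tilde p$ satisfies $\E\nrm{\tilde p-p}\to0$ for every $p\in\calP$. Call it \emph{decaying} if $\dot p_j\to0$ for every $p\in\calP$. For $c\subset\N$, the \emph{reflection} $c\cdot p$ is obtained by replacing $p_j$ with $1-p_j$ for each $j\in c$. Their Theorem~1 states that a learnable, decaying family which is invariant under \emph{all} reflections is contained in $\lgc$.

Some hypothesis is needed here, since every singleton is learnable. But full invariance is a strong one. It allows the signs of the coordinates to be drawn independently, so that no coordinate carries information about another. The first open problem of \citet{CKW} asks how far the hypotheses can be relaxed. We study two precise forms of this question. Which groups of reflections can take the place of the full group? And when a group cannot, what takes the place of $\lgc$?

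\paragraph{Our contributions.}
All estimators in this paper are Borel. We first prove a lower bound that uses neither decay nor symmetry. If $p\notin\lgc$, then for each estimator there is an infinite set $J$ such that the estimator fails at \emph{every} non-vanishing perturbation of $p$ supported in $J$ (Theorem~\ref{thm:rigid}). It follows that a Borel group can replace the full group if and only if it is tall (Theorem~\ref{thm:tall}). For tall groups, we also determine exactly which sequences become learnable when decay is dropped (Proposition~\ref{prp:decay}).

For a closed group $G$ we then define an erasure threshold $T_G$, which is within a factor of $3$ of $T$ for the full group. If $\dot p_j\le1/4$ and $\dot p_j$ decays at least like a negative power of $\log j$, then $p$ lies in a learnable $G$-invariant family if and only if $T_G(\dot p)<\infty$ (Theorem~\ref{thm:closed}). The proof rests on a form of the Kahn--Kalai theorem whose bounds do not depend on the dimension (Lemma~\ref{lem:KK}).

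\paragraph{Related work.}
Sharp finite-sample bounds for the EME are due to \citet{BV}, and dependent coordinates were studied by \citet{BCK}. The closest work on general estimators, besides \citet{CKW}, is that of \citet{DDH}. They prove that families separable in $\ell_\infty$ are learnable and that learnability is preserved by countable unions. They also exhibit non-separable learnable families, in which some coordinates reveal others. Their results give sufficient conditions. Theorem~\ref{thm:rigid} shows that, outside $\lgc$, some redundancy among the coordinates is necessary.

Our lower bound starts from the second moment method for planted structures, as in \citet{ABDL}, and combines it with measurable selection. The term ``tall'' comes from the theory of ideals on $\N$; see \citet{Hrusak}.

For linear codes of finite length, \citet{HSS} showed that correcting random erasures implies correcting random errors at a lower rate. This is the precedent for Theorem~\ref{thm:closed}. Their argument bounds the weight enumerator. Our groups may consist of uncountably many words of infinite weight, and their finite projections need not correct erasures. We use instead the minimal fragment argument of \citet{PP}, which was adapted to unequal probabilities by \citet{PV}. Our modification replaces the logarithm of the largest set size with the logarithm of the position of each coordinate.

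\paragraph{Notation.}
Logarithms are natural unless a base is shown, and $[m]=\{1,\dots,m\}$. Our $\lgc$ is the reflection-invariant class denoted $\dot{\lgc}$ by \citet{CKW}. An \emph{estimator} is a sequence of Borel maps $(\{0,1\}^\N)^n\to[0,1]^\N$, one for each $n$, where all spaces carry the product topology. We suppress $n$ and write $X$ for the sample.

Subsets of $\N$ are identified with points of $\{0,1\}^\N$. They form a compact group under symmetric difference $\oplus$, and a \emph{reflection group} is a subgroup $G$ of this group. A family $\calP$ is \emph{$G$-invariant} if $c\cdot p\in\calP$ whenever $c\in G$ and $p\in\calP$. For a sequence $\theta$ and a finite set $F$, we put $\theta(F)=\prod_{j\in F}\theta_j$. A \emph{$\lambda$-random set} contains each $j$ independently with probability $\lambda_j$.

\section{Main Results}

Our first result says that outside $\lgc$, a sparse set of coordinates is enough to defeat any estimator, whatever is done on that set.

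\begin{theorem}[Sparse perturbations]\label{thm:rigid}
Let $p\in[0,1]^\N$ and $H\subset\N$ satisfy $\sum_{j\in H}\dot p_j^{\,n}=\infty$ for all $n$. (For $H=\N$, this means $p\notin\lgc$.) There is a random infinite set $J\subset H$ such that, for each estimator $\tilde p$, almost every $J$ has the following property. For all $q\in[0,1]^\N$ that agree with $p$ outside $J$ and all $n\in\N$,
\begin{equation}\label{eq:rigid}
\nrm{\tilde p-q}\ \ge\ \frac12\limsup_{j\to\infty}|q_j-p_j|
\qquad \mu(q)^n\text{-almost surely.}
\end{equation}
\end{theorem}

\paragraph{Remark.}
Call $\calP$ \emph{flexible} if for each $p\in\calP$ and each infinite $J$, some $q\in\calP$ agrees with $p$ outside $J$ and satisfies $q_j-p_j\not\to0$. The class $\lgc$ is flexible, so Theorem~\ref{thm:rigid} shows that it is the largest flexible learnable family. Every decaying family invariant under all reflections is flexible, and we recover Theorem~1 of \citet{CKW}. The constant in \eqref{eq:rigid} is optimal, because the estimator $\tilde p\equiv\frac12$ never errs by more than $\frac12$.

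\medskip
A reflection group is \emph{tall} if every infinite subset of $\N$ contains an infinite member of the group. For Borel groups, symmetry either confines decaying learnable families to $\lgc$ or imposes no rate of decay at all.

\begin{theorem}[Relaxing symmetry]\label{thm:tall}
Let $G$ be a Borel reflection group.
\begin{enumerate}
\item If $G$ is tall, then every decaying, $G$-invariant, learnable family is contained in $\lgc$.
\item If $G$ is not tall, then there is an infinite $J$ such that the orbit $G\cdot p$ is learnable for every $p\in[0,1]^\N$ vanishing outside $J$. In particular, some nonempty, decaying, $G$-invariant, learnable family is disjoint from $\lgc$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Tallness is not a matter of size. For any positive $h(m)\uparrow\infty$, however slow, the sets $c$ with $|c\cap[m]|=O(h(m))$ form a tall Borel group.

In contrast, a closed group is tall if and only if it has finite index. Indeed, a group of finite index has uncountably many members inside each infinite set. A closed group of infinite index satisfies infinitely many parity checks, each on finitely many coordinates. Choose such checks with largest coordinates $j_1<j_2<\cdots$. By induction on $k$, a member of the group contained in $\{j_1,j_2,\dots\}$ omits every $j_k$.

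\medskip
Proposition~1 of \citet{CKW} shows that decay cannot simply be deleted, because of sequences tending to $\frac12$. These turn out to be the only obstacle.

\begin{proposition}[Dropping decay]\label{prp:decay}
Let $G$ be a tall reflection group. A sequence $p\in[0,1]^\N$ belongs to some learnable $G$-invariant family if and only if $\N$ splits into sets $H$ and $H'$, either of which may be finite, such that $\sum_{j\in H}\dot p_j^{\,n}<\infty$ for some $n$, and $p_j\to\frac12$ along $H'$.
\end{proposition}

We turn to the second question. For $a\in[0,\frac14]^\N$ and $t>0$, let $R_t$ be an $(a_j^t)_j$-random set. For a closed reflection group $G$, define
\begin{align*}
T_G(a)&:=\inf\big\{t>0:\ \P(R_t\text{ contains a nonempty member of }G)\le\tfrac12\big\},\\
L(a)&:=\sup_j\frac{\log\log(j+2)}{\log(1/a_j)},
\end{align*}
with $\inf\emptyset=\infty$. The event in the first line says that a word of $G$ cannot be recovered after the coordinates in $R_t$ are erased. The condition $L(a)<\infty$ says that $a_j\le(\log j)^{-\kappa}$ for some $\kappa>0$ and all large $j$. It holds whenever $S(a)<\infty$.

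\begin{theorem}[Closed groups]\label{thm:closed}
Let $G$ be a closed reflection group, let $a\in[0,\frac14]^\N$, and put
\[
\calP_{G,a}:=\{c\cdot r:\ c\in G,\ 0\le r_j\le a_j\text{ for all }j\}.
\]
\begin{enumerate}
\item If $n<T_G(a)$, then every estimator has risk at least $1/8$ on average over $p=c\cdot a$, where $c$ follows the Haar measure of $G$.
\item If $T_G(a)$ and $L(a)$ are finite, then $\calP_{G,a}$ is learnable by an estimator that satisfies
\[
\sup_{p\in\calP_{G,a}}\E\nrm{\tilde p-p}\ \le\ 4\sqrt{\frac{S(a)}n}+2^{-n/10}
\qquad\text{for all }n\ge80\big(T_G(a)+L(a)+15\big).
\]
\end{enumerate}
Consequently, if $L(a)<\infty$, then a sequence $p$ with $\dot p=a$ belongs to a learnable $G$-invariant family if and only if $T_G(a)<\infty$.
\end{theorem}

\paragraph{Remark.}
For the full group and non-increasing $a$, we have $T(a)\le T_G(a)\le3T(a)$. The upper bound follows from $\sum_j(j+1)^{-3}<\frac12$. For the lower bound, $t<T(a)$ gives a $j$ with $a_j^t>1/(j+1)$, so that $\P(R_t=\emptyset)<(j/(j+1))^j\le\frac12$.

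For other groups the two functionals can be far apart. Let the coordinates be the edges of the infinite binary tree, listed by depth, with $a_j=1/(4k)$ at depth $k$. Let $G$ consist of the edge sets in which all degrees are even. Then $T(a)=\infty$ and $S(a)<\infty$. Every nonempty member of $G$ contains an infinite path, and a union bound shows that almost surely $R_t$ contains none. Hence $T_G(a)=0$, and $\calP_{G,a}$ is learnable at rate $n^{-1/2}$. Yet the projection of $G$ to the first $k$ levels contains every pair of sibling edges at depth $k$, so for large $k$ it does not correct these erasures.

\paragraph{Open problems.}
Theorem~\ref{thm:closed} does not decide the case $T_G(a)<\infty=L(a)$, which can occur for constant $a$. Lemma~\ref{lem:KK} holds for arbitrary set systems, where a logarithmic loss is unavoidable, so this case seems to require more use of linearity. It also remains to describe the learnable orbits of a Borel group that is neither tall nor closed. The criterion must change: the group of finite reflections has countable, hence learnable, orbits, although $T_G(a)=\infty$ for every $a\notin\lgc$.

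\paragraph{Conjecture.}
For every closed reflection group $G$ and every $a\in[0,\frac14]^\N$ with $T_G(a)<\infty$, the orbit $G\cdot a$ is learnable.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rigid}}

We hide one coordinate in each of a sequence of large blocks. The sample cannot locate the hidden coordinates, even when the perturbation depends on all of them. An accurate estimate would locate infinitely many.

\paragraph{Step 1: The random set.}
We construct disjoint finite sets $I_k\subset H$ and numbers $\eps_k\in(0,\frac12]$ with
\begin{equation}\label{eq:blocks}
\dot p_j\ge\eps_k\ \text{ for all }j\in I_k,\qquad |I_k|\ge\eps_k^{-2k}.
\end{equation}
Given $I_1,\dots,I_{k-1}$, let $H_k$ be the rest of $H$. If for every $l\ge1$ fewer than $2^{2kl}$ indices $j\in H_k$ had $\dot p_j\ge2^{-l}$, then
\[
\sum_{j\in H_k}\dot p_j^{\,2k+1}\le\sum_{l\ge1}2^{2kl}\,2^{-(l-1)(2k+1)}<\infty,
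\]
contrary to the hypothesis. Hence $I_k$ exists, with $\eps_k=2^{-l}$ for some $l$.

Let $J_k$ be uniform on $I_k$, independently over $k$, and put $J=\{J_1,J_2,\dots\}$.

\paragraph{Step 2: The hidden coordinates cannot be located.}
Fix $n$ and any Borel map $J\mapsto q(J)\in[0,1]^\N$ such that $q(J)$ agrees with $p$ outside $J$. Draw $J$, and then draw $X\sim\mu(q(J))^n$. Put
\[
w_k=\frac{\eps_k^{-n}}{|I_k|},\qquad K=\prod_k(1+w_k).
\]
By \eqref{eq:blocks}, $w_k\le2^{-k}$ for $k\ge n$. Thus $K<\infty$ and $\sum_k\sqrt{w_k}<\infty$. We claim that every Borel function $g$ of the sample with values in $I_k$ satisfies
\begin{equation}\label{eq:locate}
\P\big(g(X)=J_k\big)\le\sqrt{Kw_k}.
\end{equation}

Write $P=\mu(p)^n$, and for $i\in I_k$ let $M_i$ be the law of $X$ given $J_k=i$. Let $\Lambda_J$ be the likelihood ratio of $\mu(q(J))^n$ to $P$ on the first $m$ coordinates. It exists because $0<p_j<1$ for $j\in J$. For two sets $J,J'$, with $q=q(J)$ and $q'=q(J')$, independence of the coordinates gives
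\[
\int\Lambda_J\Lambda_{J'}\,dP
=\prod_{j\in J\cap J'\cap[m]}\left(\frac{q_jq'_j}{p_j}+\frac{(1-q_j)(1-q'_j)}{1-p_j}\right)^{n}
\le\prod_{l:\,J_l=J'_l}\eps_l^{-n}.
\]
Here a coordinate outside $J\cap J'$ contributes the factor $1$, and we used $q_jq'_j+(1-q_j)(1-q'_j)\le1$. The bound does not depend on the map $q(\cdot)$.

Average over independent $J,J'$ conditioned on $J_k=J'_k=i$. For $l\ne k$, the events $J_l=J'_l$ are independent and have probabilities $1/|I_l|$. So the density of $M_i$ on the first $m$ coordinates has second moment at most $K\eps_k^{-n}$ under $P$. By Cauchy--Schwarz,
\[
M_i(E)\le\sqrt{K\eps_k^{-n}P(E)}
\]
for every event $E$ depending on finitely many coordinates. Approximation in the measure $M_i+P$ extends this to all Borel $E$. Applying Cauchy--Schwarz once more,
\[
\P\big(g(X)=J_k\big)=\frac1{|I_k|}\sum_{i\in I_k}M_i(g=i)
\le\frac{\sqrt{K\eps_k^{-n}}}{|I_k|}\sum_{i\in I_k}\sqrt{P(g=i)}
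\le\sqrt{Kw_k},
\]
which is \eqref{eq:locate}.

\paragraph{Step 3: From location to estimation.}
Let $g_k$ be the least index maximizing $|\tilde p_j-p_j|$ over $j\in I_k$. By \eqref{eq:locate} and the Borel--Cantelli lemma, almost surely $g_k\ne J_k$ for all large $k$. For such $k$ we have $g_k\notin J$, so $q=q(J)$ agrees with $p$ at $g_k$. Therefore
\begin{align*}
|q_{J_k}-p_{J_k}|
&\le\nrm{\tilde p-q}+|\tilde p_{J_k}-p_{J_k}|\\
&\le\nrm{\tilde p-q}+|\tilde p_{g_k}-p_{g_k}|
\ \le\ 2\nrm{\tilde p-q}.
\end{align*}
Let $k\to\infty$ and apply Fubini's theorem. For almost every $J$, inequality \eqref{eq:rigid} holds at $q=q(J)$. Since $n$ ranges over a countable set, it does so for all $n$ simultaneously.

\paragraph{Step 4: All perturbations at once.}
Let $\mathcal B$ be the set of pairs $(J,q)\in\prod_kI_k\times[0,1]^\N$ such that $q$ agrees with $p$ outside $J$ and \eqref{eq:rigid} fails for some $n$. This set is Borel, because $\tilde p$ is Borel and $q\mapsto\mu(q)^n$ is a Borel kernel.

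By Lemma~\ref{lem:dst}(1), the projection $D$ of $\mathcal B$ to the first factor is measurable, and there is a measurable choice of $q(J)$ with $(J,q(J))\in\mathcal B$ for $J\in D$. This choice is Borel on a Borel set $D_0\subset D$ of the same measure as $D$. Set $q(J)=p$ outside $D_0$. Step~3, applied to this map, shows that $(J,q(J))\notin\mathcal B$ for almost every $J$. So $D_0$, and hence $D$, is null.
\QED

\subsection{Proof of Theorem~\ref{thm:tall}}

Suppose that $G$ is tall, that $\calP$ is decaying and $G$-invariant, and that $p\in\calP\setminus\lgc$. Given an estimator, take a set $J$ as in Theorem~\ref{thm:rigid} and an infinite $c\in G$ with $c\subset J$. Then $q=c\cdot p$ belongs to $\calP$ and agrees with $p$ outside $J$. Along $c$ we have $|q_j-p_j|=1-2\dot p_j\to1$. The risk at $q$ is therefore at least $\frac12$ for every $n$, and $\calP$ is not learnable.

Now suppose that $G$ is not tall. Choose an infinite $J$ containing no infinite member of $G$. If $c,c'\in G$ agree outside $J$, then $c\oplus c'$ is a member of $G$ inside $J$, and so is finite. Thus $c\mapsto c\setminus J$ is countable-to-one on $G$. By Lemma~\ref{lem:dst}(2), it has a Borel image and a Borel right inverse $s$. Set $s=\emptyset$ outside the image.

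Let $p$ vanish outside $J$, and let the true mean be $c\cdot p$ with $c\in G$. Almost surely, the first draw $X^{(1)}$ satisfies $X^{(1)}\setminus J=c\setminus J$. Put $\hat c=s(X^{(1)}\setminus J)$ and
\[
\tilde p_j=\begin{cases}\hat p_j,&j\le n,\\ (\hat c\cdot p)_j,&j>n.\end{cases}
\]
Almost surely $\hat c\oplus c$ equals the fixed finite set $s(c\setminus J)\oplus c$. Once $[n]$ contains this set, the estimate is exact beyond $n$, and Hoeffding's maximal inequality bounds the risk by
\begin{equation}\label{eq:hoeff}
\E\max_{j\le n}|\hat p_j-\E\hat p_j|\le\sqrt{\frac{\log(2n)}{2n}}\longrightarrow0.
\end{equation}
So $G\cdot p$ is learnable. For the last assertion, give the $k$th element of $J$ the mean $1/\log(k+8)$. The orbit is then decaying, and it is disjoint from $\lgc$ by \eqref{eq:lgc}.
\QED

\subsection{Proof of Proposition~\ref{prp:decay}}

Suppose that $G\cdot p$ is learnable. For $0<\gamma\le\frac14$, put $H_\gamma=\{j:\dot p_j\le\frac12-\gamma\}$. We claim that $\sum_{j\in H_\gamma}\dot p_j^{\,n}<\infty$ for some $n$. Otherwise, apply Theorem~\ref{thm:rigid} with $H_\gamma$ to an estimator that learns $G\cdot p$, and choose an infinite $c\in G$ inside the resulting set $J$. The reflection $c$ moves each of its coordinates by at least $2\gamma$. So the risk at $c\cdot p$ is always at least $\gamma$, a contradiction.

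Take $H=H_{1/4}$ and $H'=\N\setminus H$. By the claim, $H_\gamma\cap H'$ is finite for each $\gamma$, since $\dot p_j>\frac14$ on $H'$. This says that $p_j\to\frac12$ along $H'$.

Conversely, such a splitting for $p$ is also one for every reflection of $p$. Use the EME on $H\cup[n]$ and output $\frac12$ elsewhere. The expected error tends to $0$ on $H$ by \eqref{eq:lgc}, on $[n]$ by \eqref{eq:hoeff}, and on $H'\setminus[n]$ because $p_j\to\frac12$ there.
\QED

\subsection{Proof of Theorem~\ref{thm:closed}}

\paragraph{Step 1: The lower bound.}
Let $c$ follow the Haar measure of $G$ and let $X\sim\mu(c\cdot a)^n$. Whether or not $j\in c$, the $n$ observations of coordinate $j$ are all ones with probability at least $a_j^n$. We may therefore generate $X$ as follows. Draw $R_n$ independently of $c$. For $j\in R_n$, set all $n$ observations to one. For $j\notin R_n$, draw them from the normalized remainder of their law, which depends on $c$ only through whether $j\in c$.

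Condition on a value of $R_n$ that contains a nonempty $d\in G$. The conditional law of $X$ is the same for $c$ and for $c\oplus d$, and the corresponding means are at distance at least $\frac12$. By the triangle inequality, the two conditional risks sum to at least $\frac12$. Haar measure is invariant under $c\mapsto c\oplus d$, so the average conditional risk is at least $\frac14$. If $n<T_G(a)$, such values of $R_n$ have probability greater than $\frac12$. This proves part~1.

\paragraph{Step 2: Covering the group.}
For part~2, let $t=T_G(a)+1$ and
\[
\theta_j=\frac{a_j^t}{2^{25}\log_2(8j)},\qquad \delta=2^{-n/10}.
\]
For $m\in\N$, the set $G_m=\{c\in G:c\cap[m]\ne\emptyset\}$ is compact. As $M\to\infty$, the events
\[
\{c\cap[M]\subset R_t\text{ for some }c\in G_m\}
\]
decrease, by compactness, to the event that $R_t$ contains a member of $G_m$. The latter has probability at most $\frac12$, so one of the former has probability at most $\frac34$. Apply Lemma~\ref{lem:KK} to $\{c\cap[M]:c\in G_m\}$ for this $M$. We obtain a finite family $\calU_m$ of finite sets such that
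\begin{equation}\label{eq:cover}
\text{each }c\in G_m\text{ contains a member of }\calU_m,
\qquad
\sum_{F\in\calU_m}\theta(F)\le\frac12.
\end{equation}
We have no control over $M$, so it is essential that $\theta$ does not depend on it.

\paragraph{Step 3: A set of correctable errors.}
For $z\subset\N$, let $\phi_m(z)=1$ if some $F\in\calU_m$ satisfies $\theta(F\cap z)\le\sqrt{\theta(F)}$, and let $\phi_m(z)=0$ otherwise. This function is increasing in $z$. If $F\subset z\cup z'$, then $\theta(F\cap z)\,\theta(F\cap z')\le\theta(F)$. Hence, by \eqref{eq:cover},
\begin{equation}\label{eq:pair}
\phi_m(z)+\phi_m(z')\ge1\qquad\text{whenever }z\oplus z'\in G_m.
\end{equation}

Let $\nu$ be the law of a $(\delta\theta_j^4)_j$-random set $Z$. Fix $F\in\calU_m$ and $A\subset F$ with $\theta(A)\le\sqrt{\theta(F)}$. Then $A$ is nonempty, and $\P(A\subset Z)\le\delta\,\theta(A)^4\le\delta\,\theta(F)^2$. There are at most $2^{|F|}$ such sets $A$, and $2^{|F|}\theta(F)\le1$. Therefore
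\[
\int\phi_m\,d\nu\le\delta\sum_{F\in\calU_m}\theta(F)\le\frac\delta2.
\]

The sequence $(\phi_m)$ has a weakly convergent subsequence in $L^2(\nu)$. By Mazur's lemma and a further passage to a subsequence, there are finite convex combinations $\psi_k$ of $\{\phi_m:m\ge k\}$ that converge $\nu$-almost everywhere. Define $\psi=\limsup_k\psi_k$ at every point. This function is Borel and increasing, and $\int\psi\,d\nu\le\delta/2$ by bounded convergence. So
\[
B=\{z:\psi(z)<\tfrac12\}
\]
is Borel, is closed under taking subsets, and has $\nu(B)\ge1-\delta$.

If $z\oplus z'$ is a nonempty member of $G$, then it lies in $G_m$ for all large $m$, and \eqref{eq:pair} gives $\psi(z)+\psi(z')\ge1$. Thus $z$ and $z'$ are not both in $B$. It follows that $(c,z)\mapsto c\oplus z$ is injective on $G\times B$. By Lemma~\ref{lem:dst}(2), there is a Borel map $\operatorname{dec}:\{0,1\}^\N\to G$ with
\[
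\operatorname{dec}(c\oplus z)=c\qquad\text{for all }c\in G,\ z\in B.
\]

\paragraph{Step 4: Recovering the reflection.}
Let $p=c\cdot r\in\calP_{G,a}$. Put $Y=\{j:\hat p_j>\frac12\}$ and $\hat c=\operatorname{dec}(Y)$. The error set $Y\oplus c$ has independent coordinates, and by the Chernoff bound,
\[
\P(j\in Y\oplus c)\le\big(4a_j(1-a_j)\big)^{n/2}\le a_j^{n/10}.
\]
The last inequality holds because $4x^{4/5}(1-x)$ increases on $[0,\frac14]$ and equals $3\cdot4^{-4/5}<1$ at $\frac14$.

Since $\log_2(8j)\le4\log(j+2)$ and $a_j\le\frac14$, the definition of $L$ gives
\[
\theta_j\ge2^{-27}a_j^{\,t+L(a)}\ge a_j^{\,T_G(a)+L(a)+15}.
\]
For $n\ge80(T_G(a)+L(a)+15)$ we thus have
\[
a_j^{n/10}\le4^{-n/20}a_j^{n/20}\le\delta\theta_j^4.
\]
So $Y\oplus c$ can be coupled to be a subset of $Z\sim\nu$. As $B$ is closed under taking subsets, $\P(\hat c=c)\ge\nu(B)\ge1-\delta$.

\paragraph{Step 5: Estimating the means.}
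Output $\tilde p=\hat c\cdot\min\{\hat c\cdot\hat p,\,a\}$, with the minimum taken coordinatewise. The sequence $\hat r=c\cdot\hat p$ is the empirical mean of a sample from $\mu(r)$. Put $e_j=|\min\{\hat r_j,a_j\}-r_j|$. By Step~4,
\[
\E\nrm{\tilde p-p}\le\E\sup_je_j+\delta.
\]
We have $e_j\le\min\{a_j,|\hat r_j-r_j|\}$. Since $L(a)<\infty$ implies $a_j\to0$, this and \eqref{eq:hoeff} show that the risk tends to $0$, even if $S(a)=\infty$.

Suppose that $S(a)<\infty$. Coordinates with $a_j=0$ have $e_j=0$. For the others, Bernstein's inequality gives $\P(e_j>x)\le2\exp(-nx^2/(3a_j))$ when $0<x\le a_j$, and this probability is $0$ when $x>a_j$. Substituting $x=u\sqrt{3S(a)/n}$ and taking a union bound,
\[
\E\sup_je_j\le\sqrt{\frac{3S(a)}n}\left(2+\int_2^\infty2\sum_{j\ge1}(j+1)^{-u^2}\,du\right)\le4\sqrt{\frac{S(a)}n}.
\]
This proves part~2.

\paragraph{Conclusion.}
If $T_G(a)=\infty$, then part~1 holds for all $n$, and $G\cdot a$ is not learnable by bounded convergence. If $T_G(a)$ and $L(a)$ are finite, then $G\cdot a$ is learnable by part~2. Finally, a sequence $p$ with $\dot p=a$ equals $d\cdot a$ for a fixed $d\subset\N$. Reflections commute, so applying $d$ to the sample and to the output shows that $G\cdot p$ is learnable if and only if $G\cdot a$ is.
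\QED

\subsection{Auxiliary lemmas}

The first lemma follows the minimal fragment argument of \citet{PP}. The new point is that while the fragments have size about $\ell$, the first $\ell/4$ coordinates need not be sampled. Coordinate $j$ therefore takes part in only $O(\log(j+1))$ rounds.

\begin{lemma}\label{lem:KK}
Let $\calH$ be a family of subsets of $[M]$, let $\lambda\in[0,1]^M$, and put
\[
\theta_j=\frac{\lambda_j}{2^{25}\log_2(8j)}.
\]
Suppose that a $\lambda$-random set contains a member of $\calH$ with probability at most $\frac34$. Then there is a family $\calU$ of subsets of $[M]$ such that every member of $\calH$ contains a member of $\calU$, and $\sum_{F\in\calU}\theta(F)\le\frac12$.
\end{lemma}

\begin{proof}
Put $u_j=\lambda_j/\log_2(8j)\le\frac13$, and fix $k_0\in\N$ with $2^{k_0}\ge M$. Let $W_{k_0},\dots,W_0$ be independent random subsets of $[M]$. The set $W_k$ contains each $j>2^k/4$ independently with probability $u_j$, and it contains no other index. An index $j$ is eligible for at most $\log_2(8j)$ values of $k$. Hence $\bigcup_kW_k$ can be coupled to be a subset of a $\lambda$-random set.

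Start with $\calH_{k_0}=\calH$ and proceed for $k=k_0,\dots,0$. Consider the inclusion-minimal members of $\{A\setminus W_k:A\in\calH_k\}$. Put those of size greater than $2^{k-1}$ into $\calU_k$, and the others into $\calH_{k-1}$. Thus the members of $\calH_k$ have size at most $2^k$, and $\calH_{-1}\subset\{\emptyset\}$.

Each member of $\calH_k$ contains a member of $\calU_k\cup\calH_{k-1}$. Also, the union of $W_k$ with any member of $\calH_{k-1}$ contains a member of $\calH_k$. If $\calH_{-1}=\{\emptyset\}$, then $\bigcup_kW_k$ contains a member of $\calH$, which happens with probability at most $\frac34$. Otherwise $\calH_{-1}$ is empty, and every member of $\calH$ contains a member of $\calU=\bigcup_k\calU_k$.

It remains to bound the weight of $\calU$. Fix $k$, condition on $\calH_k$, which is independent of $W_k$, and write $\ell=2^k$. Consider the pairs $(W,F)$ such that $W$ is a possible value of $W_k$, and $F\in\calU_k$ when $W_k=W$. Split $F$ into $F_0=\{j\in F:j\le\ell/4\}$ and $F_1=F\setminus F_0$. Then $|F_1|>\ell/4$ and $F_1\cap W=\emptyset$, so
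\begin{equation}\label{eq:shift}
\P(W_k=W)\,\theta(F)\le2^{-25\ell/4}\,\P(W_k=W)\,u(F_1)\le2^{-25\ell/4}\,\P(W_k=W\cup F_1).
\end{equation}

We count the pairs with a given value of $V=W\cup F_1$. There are at most $2^{\ell/4}$ choices for $F_0$. The set $V\cup F_0=W\cup F$ contains a member of $\calH_k$. Choose one such member $A$, depending only on $V\cup F_0$. Then $A\setminus W\subset F$, and minimality forces $F=A\setminus W$. In particular $F_1\subset A$, which leaves at most $2^\ell$ choices for $F_1$. These choices determine $F$ and $W=V\setminus F_1$, so there are at most $2^{5\ell/4}$ pairs.

Summing \eqref{eq:shift} over all pairs gives
\[
\E\sum_{F\in\calU_k}\theta(F)\le2^{5\ell/4}\,2^{-25\ell/4}=2^{-5\ell}.
\]
The expected weight of $\calU$ is therefore at most $\sum_{\ell\ge1}2^{-5\ell}=1/31$. By Markov's inequality, the weight exceeds $\frac12$ with probability at most $2/31<\frac14$. So with positive probability $\calU$ has both required properties.
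\end{proof}

The second lemma records the Jankov--von Neumann and Lusin--Novikov theorems in the forms used above.

\begin{lemma}[{\citealp[Theorems 18.1, 18.10 and 21.10]{Kechris}}]\label{lem:dst}
Let $\mathcal X$ and $\mathcal Y$ be Polish spaces.
\begin{enumerate}
\item If $\mathcal B\subset\mathcal X\times\mathcal Y$ is Borel, then its projection $D$ to $\mathcal X$ is universally measurable, and some universally measurable map $D\to\mathcal Y$ has its graph in $\mathcal B$.
\item A countable-to-one Borel map from a Borel subset of $\mathcal X$ to $\mathcal Y$ has a Borel image and a Borel right inverse on that image.
\end{enumerate}
\end{lemma}

\end{document}
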